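\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\title{Exact error rates for information-theoretic arm selection in clinical trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design that selects one of several treatments should make a wrong selection rapidly less likely as the number of patients $N$ grows. The weighted entropy design of Mozgunov and Jaki, which has a penalty parameter $\kappa$, is known to be consistent. We show that its error probability is $\exp\{-\Theta(N^\rho)\}$, with $\rho=2\kappa/(2\kappa+1)$ under the randomised rule and $\rho=(2\kappa-1)/(2\kappa)$ under the deterministic rule, and we find the sharp constant in the exponent. Part of this slow decay is due to an expansion of the information gain that fails near the boundary of the simplex. We replace it by a formula valid for all data and sample sizes. The resulting criterion keeps the limiting allocation and increases $\rho$, doubling it under the deterministic rule. A truncated criterion attains any prescribed rate $\exp\{-o(N)\}$, which is the best possible with this allocation.
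\end{abstract}

\section{Introduction}

Many Phase I and Phase II clinical trials compare $m$ arms in order to find the target arm (TA), whose outcome probabilities are closest to a given vector $\gamma$. \citet{MJ}, henceforth MJ, proposed a design for this problem based on the weighted entropy of \citet{BG}. It rests on two results. Their Theorem 1 expands the information gain when the observed frequencies converge to an interior point of the simplex, and the leading term becomes the selection criterion. Their Theorem 4 states that the design is consistent for $\kappa\ge1/2$ if patients are randomised (Rule I), and for $\kappa>1/2$ if each patient receives the arm with the best criterion (Rule II).

The binary case of the expansion with $\kappa=1/2$ goes back to \citet{KM}, and other information measures were studied by \citet{KKM21,KKM23}. For Gaussian outcomes, \citet{CM} give the gain in closed form and obtain consistency and the limiting allocation under the deterministic rule. Their error bound is exponential in the realised sample sizes of the arms. Similarly, MJ give a normal approximation to the error, exponentially small in $N$, with the allocation proportions held fixed. Neither calculation accounts for the chance that the design gives an arm very few patients.

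Such events are known to matter in ranking and selection. \citet{WZ} proved that several budget allocation procedures have subexponential error although their allocations converge, and \citet{LW} characterised the limiting allocations that rule out exponential decay. These results do not give the rate of the weighted entropy design.

In this work we strengthen both theorems of MJ. Our main result, Theorem \ref{th:rate}, replaces consistency by the exact order and sharp constant of the logarithm of the error probability, for any number of arms and outcomes. The decay is never exponential. Under Rule I with $\kappa=1/2$, for example, the error is $\exp\{-(C+o(1))\sqrt N\}$. We also give a non-asymptotic form of the expansion, and show that it leads to a design with a faster rate.

Section \ref{sec:methods} treats the information gain and defines the designs. Consistency and error rates are stated in Section \ref{sec:asym} and evaluated for binary outcomes in Section \ref{sec:ex}. Section \ref{sec:disc} is a discussion, and the proofs are in the Appendix.

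\section{Methods}\label{sec:methods}

\subsection{Information gain}

Let $\mathbb S^d$ be the set of probability vectors with $d\ge2$ positive coordinates, fix $\gamma\in\mathbb S^d$, and write $p(S)=\sum_{i\in S}p_i$. Consider an arm with outcome counts $x$, where $|x|=\sum_ix_i=n$, and prior parameters $v\in(0,\infty)^d$, where $|v|=\beta$. Put $y=x+v$ and $M=n+\beta$. The Dirichlet posterior density $f(p)\propto\prod_ip_i^{y_i}$ has mode $\hat p=y/M$. For $s>0$ take the weight $\phi(p)\propto\prod_ip_i^{s\gamma_i}$, normalised by $\int\phi f=1$. The information gain is the entropy of $f$ minus its weighted entropy,
\[
\Delta=-\int f\log f+\int\phi f\log f .
\]
MJ take $s=n^\kappa$ with $0<\kappa<1$. We write $\KL$ for the Kullback--Leibler divergence.

\begin{theorem}\label{th:gain}
Let $\tau=s/(M+s)$, $\tau_i=s\gamma_i/(y_i+s\gamma_i)$ and
\begin{equation}\label{K}
K=M\,\KL\big(\hat p\,\|\,(1-\tau)\hat p+\tau\gamma\big)
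=M\log\Big(1+\frac sM\Big)-\sum_{i}y_i\log\Big(1+\frac{s\gamma_i}{y_i}\Big).
\end{equation}
For all $x$, $v$, $\gamma$ and $s$ we have $|\Delta+K|\le d$ and
\[
-\frac{d^2\tau}{M}\le\Delta+K-\Big(d-\frac12\Big)\tau+\frac12\sum_i\tau_i\le\sum_i\frac{\tau_i}{6y_i}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{a:gain}.\end{proof}

Let $s=n^\kappa$ and put
\[
\theta=2\kappa-1,\qquad\delta(p)=\frac12\Big(\sum_i\frac{\gamma_i^2}{p_i}-1\Big).
\]
If $\hat p$ stays in a compact subset of $\mathbb S^d$, then $\Delta=-K+O(n^{\kappa-1})$, and for large $n$
\begin{equation}\label{series}
K=\sum_{k\ge2}\frac{(-1)^ks^k}{kM^{k-1}}\Big(\sum_i\frac{\gamma_i^k}{\hat p_i^{k-1}}-1\Big)=n^\theta\{\delta(\hat p)+o(1)\}.
\end{equation}
For $x=n\alpha+O(1)$, truncating the series gives Theorem 1 of MJ. Some condition on the speed of $x/n\to\alpha$ is needed there, since replacing $\hat p$ by $\alpha$ changes the leading term by $n^\theta\{\delta(\hat p)-\delta(\alpha)\}$. Theorem \ref{th:gain} also covers the boundary. If some outcome has not been observed, the gain is of order $n^\kappa$, whereas $n^\theta\delta(\hat p)$ is of order $n^{2\kappa}$.

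\subsection{Selection criteria}

There are $m\ge2$ arms. Arm $j$ has prior parameters $v_j\in(0,\infty)^d$, posterior mode $\hat p_j$, and independent outcomes with law $\alpha_j\in\mathbb S^d$. A TA minimises $\delta_j=\delta(\alpha_j)$. A criterion assigns a value $I_j(x)\in[0,\infty)$ to arm $j$ when its counts are $x$. The \emph{plug-in criterion} of MJ is $n^\theta\delta(\hat p_j)$. The \emph{full-gain criterion} is $K$ with $s=n^\kappa$. For an arm without observations, $n$ is replaced by $|v_j|$ in these powers.

Both criteria have the following properties, in which $n=|x|\to\infty$.
\begin{itemize}
\item[(C0)] $I_j(x)=0$ if and only if $\hat p_j=\gamma$.
\item[(C1)] If $x/n\to p\in\mathbb S^d$, then $n^{-\theta}I_j(x)\to\delta(p)$.
\item[(C2)] There are $b>\max(\theta,0)$ and constants $c_{jS}>0$, $\emptyset\ne S\subsetneq\{1,\dots,d\}$, non-decreasing in $S$, with the following property. If $x/n\to p$ and $S=\{i:p_i=0\}$, then $\limsup n^{-b}I_j(x)\le c_{jS}$. If also $x_i=0$ for all $i\in S$, then $n^{-b}I_j(x)\to c_{jS}$. We set $c_{j\emptyset}=0$.
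\end{itemize}
For the plug-in criterion these are immediate, with $b=2\kappa$ and $c_{jS}=\sum_{i\in S}\gamma_i^2/(2v_{ji})$. For the full-gain criterion, (C0) and (C1) follow from \eqref{K} and \eqref{series}. Moreover, $K/s=1-\sum_i\gamma_iz_i^{-1}\log(1+z_i)+o(1)$ with $z_i=s\gamma_i/y_i$. This gives (C2) with $b=\kappa$ and $c_{jS}=\gamma(S)$.

\subsection{Assignment rules}

We study the rules as defined in Section 2.3 of MJ, where the criterion is evaluated at the posterior mode.
\begin{description}
\item[Rule I] ($0<\kappa<1$). The next patient receives arm $j$ with probability proportional to $1/I_j$. An arm with $I_j=0$ is chosen outright.
\item[Rule II] ($1/2<\kappa<1$). The next patient receives the arm with the smallest $I_j$.
\end{description}
After $N$ patients, arm $j$ has $N_j$ observations, and the recommended arm $\nu_N$ minimises $\delta(\hat p_j)$. Ties are resolved by a fixed ordering of the arms.

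\section{Asymptotic behaviour}\label{sec:asym}

To treat the rules together, define $a$, $\pi_j$ and $\rho$ by
\begin{align*}
&\text{Rule I:}&a&=\theta+1,&\pi_j&=(a/\delta_j)^{1/a},&\rho&=a/(b+1);\\
&\text{Rule II:}&a&=\theta,&\pi_j&=(1/\delta_j)^{1/a},&\rho&=a/b.
\end{align*}
In both cases $0<\rho<1$. We first show that consistency holds almost surely, and that Rule I does not need $\kappa\ge1/2$. The Gaussian counterpart of the allocation limit under Rule II is due to \citet{CM}.

\begin{theorem}\label{th:cons}
Assume (C0) and (C1). Under either rule, almost surely $\nu_N$ is a TA for all large $N$. If all $\delta_j>0$, then (C0) is not needed and
\begin{equation}\label{alloc}
N_j/N\to\pi_j\Big/\sum_k\pi_k\quad\text{almost surely.}
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{a:cons}.\end{proof}

From now on we assume that $0<\delta_1<\delta_j$ for all $j\ne1$. We study the error probability and the probability of an error at any stage from $N$ onwards,
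\[
e_N=\PP(\nu_N\ne1),\qquad\bar e_N=\PP(\nu_{N'}\ne1\text{ for some }N'\ge N).
\]
The likeliest errors begin with a run of about $N^\rho$ patients on one arm in which some outcomes never occur. The criterion becomes so large that the arm is left aside. If this arm is the TA, it is not recommended. If it is an inferior arm, it can return near the end of the trial, and a second short run can then make it look best.

The following quantities measure the cost of these events. Let $Q=\{q\in\mathbb S^d:\delta(q)\le\delta_1\}$, $\mathcal R_1=\{\alpha_1\}$ and
\[
\mathcal R_j=\{r\in\mathbb S^d:\KL(q\|r)\le\KL(q\|\alpha_j)\text{ for all }q\in Q\},\qquad j\ne1.
\]
Each $\mathcal R_j$ contains $\alpha_j$ and is a compact subset of $\mathbb S^d$, as is seen by taking $q=\gamma$. Let $U=\{u\in[0,\infty)^d:\min_iu_i=0\}$. Here $u_i$ stands for the rescaled length of the run without outcome $i$. For $u\in U$ and $t\ge0$ put $S_u(t)=\{i:u_i>t\}$, $w_{ju}(t)=c_{jS_u(t)}t^b$ and
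\[
A(u,r)=-\int_0^\infty\log\{1-r(S_u(t))\}\dd t,\qquad A_j(u)=\max_{r\in\mathcal R_j}A(u,r).
\]
Under Rule II, let $B_j(u)=0$ if $\sup_tw_{ju}(t)\ge1$, and $B_j(u)=\infty$ otherwise. Under Rule I, let
\[
B_j(u)=\sup_{0\le\mu<1/\sup w_{ju}}\Big\{\mu+\int_0^\infty\log\{1-\mu w_{ju}(t)\}\dd t\Big\}.
\]
Finally, put
\[
J_j=\inf_{u\in U}\{A_j(u)+B_j(u)\},\qquad\Pi_j=\sum_{k\ne j}\pi_k,\qquad C_j=J_j\Pi_j^{-\rho},\qquad C=\min_jC_j.
\]
These constants are positive and finite. Indeed, $A_j(u)$ is of the order of $\max_iu_i$, while $B_j(u)\ge1/2$ for small $u$ and $B_j(u)=0$ for large $u$. Under Rule II, the inequality $c_{jS_u(t)}t^b\ge1$ forces a run of length at least $c_{jS}^{-1/b}$ without the outcomes in $S=S_u(t)$. Hence
\begin{equation}\label{JII}
J_j=\min_{\emptyset\ne S\subsetneq\{1,\dots,d\}}c_{jS}^{-1/b}\log\frac1{1-\max_{r\in\mathcal R_j}r(S)}\qquad\text{(Rule II)}.
\end{equation}

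\begin{theorem}\label{th:rate}
Assume (C1) and (C2).

\noindent\textbf{(a)} Under Rule I, $\lim_NN^{-\rho}\log(1/e_N)=C$.

\noindent\textbf{(b)} Under Rule II, $C=\liminf_NN^{-\rho}\log(1/e_N)\le\limsup_NN^{-\rho}\log(1/e_N)\le C_1$.

\noindent\textbf{(c)} Under both rules, $\lim_NN^{-\rho}\log(1/\bar e_N)=C$.
\end{theorem}
\begin{proof}See Appendix \ref{a:rate}.\end{proof}

The two criteria share the allocation \eqref{alloc}, but their exponents $\rho$ differ:
\begin{center}
\begin{tabular}{lcc}
\hline
Criterion&Rule I&Rule II\\\hline
Plug-in&$2\kappa/(2\kappa+1)$&$(2\kappa-1)/(2\kappa)$\\
Full-gain&$2\kappa/(\kappa+1)$&$(2\kappa-1)/\kappa$\\\hline
\end{tabular}
\end{center}
For $\kappa>1/2$, Theorem \ref{th:gain} shows that $d-\Delta$ satisfies (C1) and (C2) with the same constants as $K$. The last entry therefore also applies to the rule that maximises the exact gain.

Part (b) cannot be stated as a limit in general. Under a deterministic rule, a neglected arm can return only at particular stages, and whether this matters depends on $\kappa$.

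\begin{theorem}\label{th:lattice}
Consider Rule II with the plug-in criterion.

\noindent\textbf{(a)} If $\kappa>3/4$, then $N^{-\rho}\log(1/e_N)\to C$.

\noindent\textbf{(b)} If $\kappa<3/4$ and $d=2$, then $N^{-\rho}\log(1/e_N)\to C_1$ along a set of integers of density one.
\end{theorem}
\begin{proof}See Appendix \ref{a:lattice}.\end{proof}

The last result shows how far the rate can be improved without changing the limiting allocation. Its second part is an application of the argument of \citet{LW}.

\begin{theorem}\label{th:opt}
\textbf{(a)} Take Rule I with $\kappa\ge1/2$, or Rule II, and let $g_N\to\infty$ with $g_N=o(N)$. There is a sequence $\omega(n)\to\infty$, not depending on the $\alpha_j$, such that the criterion $n^\theta\min\{\delta(\hat p_j),\omega(n)\}$ gives \eqref{alloc} and $e_N\le e^{-g_N}$ for all large $N$.

\noindent\textbf{(b)} Any design that is consistent and satisfies \eqref{alloc} whenever all $\delta_j>0$ has $\log(1/e_N)=o(N)$.
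\end{theorem}
\begin{proof}See Appendix \ref{a:opt}.\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Binary outcomes}

For $d=2$, the constant under Rule I is also explicit. With $r_{ji}=\max_{r\in\mathcal R_j}r_i$,
\begin{equation}\label{JI}
J_j=\min_{i=1,2}\ (b+1)\,r_{ji}\,c_{j\{i\}}^{-1/(b+1)}\Big(\int_0^1\frac{t^b\dd t}{1-r_{ji}t^b}\Big)^{b/(b+1)}.
\end{equation}
To see this, let $u_i=z>0$, $c=c_{j\{i\}}$ and $\ell=-\log(1-r_{ji})$. The function $A_j+B_j$ tends to infinity as $z\to0$ or $z\to\infty$. Its derivative is $\ell+\log(1-\mu cz^b)$, where $\mu$ attains $B_j$. At a minimum, therefore, $\mu cz^b=r_{ji}$ and $\int_0^zct^b/(1-\mu ct^b)\dd t=1$. Integration by parts shows that the minimum is $(b+1)\mu$, and solving for $\mu$ gives \eqref{JI}.

\subsection{Phase II clinical trial}

Trial 1 of MJ has one arm with response probability $0.5$ and three with $0.3$. The target is $0.999$ and the prior modes are $0.99$, with $\beta=5$ on the control arm and $\beta=2$ on the others. For an inferior arm, $\mathcal R_j$ consists of the response probabilities in $[0.3,0.7]$. For the three plug-in designs used there, \eqref{JII} and \eqref{JI} give the following rounded values.
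\begin{center}
\begin{tabular}{lcccc}
\hline
Design&$\rho$&$C_1$&$\min_{j\ne1}C_j$&$C$\\\hline
Rule I, $\kappa=0.50$&$1/2$&1.09&1.46&1.09\\
Rule II, $\kappa=0.55$&$1/11$&2.52&2.24&2.24\\
Rule II, $\kappa=0.65$&$3/13$&1.74&1.98&1.74\\\hline
\end{tabular}
\end{center}
In the first and third rows, $N^{-\rho}\log(1/e_N)$ converges to $C$. In the second, its lower and upper limits are $2.24$ and $2.52$, so the limit does not exist.

\section{Discussion}\label{sec:disc}

The limiting allocation of the weighted entropy design is determined by the criterion in the interior of the simplex. The order of its error also depends on the growth of the criterion at the boundary. The plug-in criterion penalises the boundary much more than the information gain does, and this slows the decay of the error. The proof also suggests a simple safeguard. If only arms with at least $N/\log N$ patients may be recommended, the same argument gives $N^{-\rho}\log(1/e_N)\to C_1$ under both rules.

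The rates are asymptotic and do not rank the criteria at a given small sample size. They assume a unique TA with $\alpha_1\ne\gamma$. Under Rule II with $C<C_1$, we have located the upper limit in Theorem \ref{th:rate}(b) only in the cases covered by Theorem \ref{th:lattice}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:gain}}\label{a:gain}

The densities $f$ and $\phi f$ are Dirichlet with parameters $y_i+1$ and $y_i+1+s\gamma_i$. With $\psi$ the digamma function,
\[
\Delta=\sum_iy_i\{\psi(y_i+1+s\gamma_i)-\psi(y_i+1)\}-M\{\psi(M+d+s)-\psi(M+d)\}.
\]
Put $g(z)=1/z-\psi'(z+1)$. Since $\psi'(z+1)=\psi'(z)-z^{-2}$,
\begin{equation}\label{rem}
\Delta+K=M\int_M^{M+s}\Big\{g(z)+\sum_{k=1}^{d-1}\frac1{(z+k)^2}\Big\}\dd z-\sum_iy_i\int_{y_i}^{y_i+s\gamma_i}g(z)\dd z.
\end{equation}
We have $\psi'(z+1)=\int_0^\infty te^{-zt}/(e^t-1)\dd t$ and $1-t/2\le t/(e^t-1)\le\min(1,1-t/2+t^2/12)$. Hence
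\[
\max\Big(0,\frac1{2z^2}-\frac1{6z^3}\Big)\le g(z)\le\frac1{2z^2}.
\]
Also $z^{-2}-2kz^{-3}\le(z+k)^{-2}\le z^{-2}$. So the first integrand in \eqref{rem} is non-negative and lies between $(d-\frac12)z^{-2}-d^2z^{-3}$ and $(d-\frac12)z^{-2}$. Both claims now follow from $M\int_M^{M+s}z^{-2}\dd z=\tau$, $M\int_M^{M+s}z^{-3}\dd z\le\tau/M$, and the same relations for $y_i$ and $\tau_i$.\qed

\subsection{Proof of Theorem \ref{th:cons}}\label{a:cons}

Below, $c$ without subscripts is a positive constant that may change from line to line. Generate the outcomes of each arm in advance. Let $X_j(n)$ be the counts of the first $n$ outcomes of arm $j$, and write $I_{jn}=I_j(X_j(n))$. Hoeffding's inequality gives
\begin{equation}\label{hoef}
\PP(\|X_j(n)-n\alpha_j\|_\infty>z)\le2d\,e^{-2z^2/n}.
\end{equation}
Let $E_{jk}$ be independent standard exponential variables, independent of the outcomes. Define the \emph{clock} of arm $j$ by $T_j(0)=0$ and
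\[
T_j(n)=\sum_{0\le k<n}I_{jk}E_{jk}\quad\text{(Rule I)},\qquad T_j(n)=\max_{0\le k<n}I_{jk}\quad\text{(Rule II)}.
\]
The first is Rubin's exponential embedding \citep{Davis}, which \citet{OS} used for large deviations of urns. The second is analogous to the prevailing charge of \citet{Weber}.

\begin{lemma}\label{lem:clock}
The trial can be constructed so that, at every stage,
\begin{equation}\label{bal}
T_k(N_k)\le T_j(N_j+1)\quad\text{for all }j,k.
\end{equation}
If (C1) holds and $\delta_j>0$, then $T_j(n)\sim(n/\pi_j)^a$ almost surely. Moreover, for each $\eps>0$ and all large $n$, $\PP\{T_j(n)<(1-\eps)(n/\pi_j)^a\}\le e^{-cn}$.
\end{lemma}
\begin{proof}
Under Rule I, give arm $j$ its $n$th patient at time $T_j(n)$. By lack of memory, the next arm is chosen with probability proportional to $1/I_j$, and \eqref{bal} holds. Under Rule II, whenever arm $k$ was chosen its criterion was at most that of arm $j$, which was at most $T_j(N_j+1)$.

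By (C1), $I_{jk}\sim\delta_jk^\theta$ almost surely. Kolmogorov's strong law gives $\sum_{1\le k<n}k^\theta E_{jk}\sim n^{\theta+1}/(\theta+1)$. This proves the limit. For small $\eta>0$, (C1) and \eqref{hoef} give $I_{jk}\ge(\delta_j-\eta)k^\theta$ for all $k\ge\eta n$, except with probability $e^{-cn}$. This proves the last claim under Rule II. Under Rule I, apply in addition Chernoff's bound to $\sum_{\eta n\le k<n}k^\theta E_{jk}$, whose weights are all of the same order.
\end{proof}

Suppose that an arm with $\delta_j>0$ is used infinitely often. Its clock diverges, so by \eqref{bal} every arm is used infinitely often. All estimates then converge, and $\nu_N$ is eventually a TA.

Otherwise, every arm used infinitely often has $\delta_j=0$ and $\delta(\hat p_j)\to0$. Two successive values of $\hat p_j$ cannot both equal $\gamma$, so by (C0) such an arm is infinitely often chosen with a positive criterion. An arm used finitely often must therefore end with a positive criterion, and so with $\delta(\hat p_k)>0$. Again $\nu_N$ is eventually a TA.

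If all $\delta_j>0$, Lemma \ref{lem:clock} gives $N_k/\pi_k\le(1+o(1))N_j/\pi_j$ for all $j,k$. This is \eqref{alloc}.\qed

\subsection{Proof of Theorem \ref{th:rate}}\label{a:rate}

Note that $a/\rho$ is $b+1$ under Rule I and $b$ under Rule II. By (C1), (C2) and compactness, for fixed $R,\eta>0$ and $L\to\infty$,
\begin{equation}\label{unif}
I_j(x)\le c_{jS}|x|^b+o(L^b)\quad\text{if }|x|\le RL\text{ and }x_i\ge\eta|x|\text{ for all }i\notin S,
\end{equation}
uniformly in $x$. With $\max_Sc_{jS}$ in place of $c_{jS}$, this holds for all $|x|\le RL$.

\subsubsection*{Upper bound}

\begin{lemma}\label{lem:one}
Fix $j$ and $R$, and let $\eps_L\to0$ as $L\to\infty$. Let $G$ be the event that for some $n\le RL$ we have $T_j(n+1)\ge L^{a/\rho}$ and, if $j\ne1$, also $\delta(\hat p_j)\le\delta_1+\eps_L$ after $n$ observations. Then $\PP(G)\le\exp\{-(J_j+o(1))L\}$.
\end{lemma}
\begin{proof}
Fix $h>0$ and $0<\eta<h/(2d)$. On $G$, let $n^\circ$ be the first such $n$. Let $\sigma_i$ be the smaller of $n^\circ$ and the first $k$ with $X_{ji}(k)\ge\eta L$. Some $i$ has $\sigma_i\le d\eta L+1$, and we call the first one $i_0$. Put $u_i=h\lfloor\sigma_i/(hL)\rfloor$, so that $u_{i_0}=0$ for large $L$. The pair $(u,i_0)$ ranges over a finite set that does not depend on $\eta$ or $L$. It suffices to bound the part $G'$ of $G$ on which this pair has a given value.

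Choose $r\in\mathcal R_j$ with $A(u,r)=A_j(u)$, and put $\xi_i=\log(r_i/\alpha_{ji})$. If $j=1$, then $\xi=0$. If $j\ne1$, then $\xi\cdot q\ge0$ on $Q$, and the estimate after $n^\circ$ observations is within $o(1)$ of $Q$. In both cases $\xi\cdot X_j(n^\circ)\ge-o(L)$. Given the $E_{jk}$, the index $n^\circ$ is a stopping time and $G'$ is determined at that time. Writing $\PP_r$ for the law under which the outcomes follow $r$, we obtain
\begin{equation}\label{com}
\PP(G')=\mathbb E_r\big[e^{-\xi\cdot X_j(n^\circ)};G'\big]\le e^{o(L)}\PP_r(G').
\end{equation}

On $G'$ we have $Y:=\sum_iX_{ji}(\lfloor u_iL\rfloor)\le d(\eta L+1)$. Under $\PP_r$, the variable $Y$ is a sum over $k\ge1$ of independent indicators with means $r(\{i:u_iL\ge k\})$. For $z>0$, Markov's inequality for $e^{-zY}$ gives
\begin{equation}\label{count}
\limsup_L\frac1L\log\PP_r\{Y\le d(\eta L+1)\}\le zd\eta+\int_0^\infty\log\{1-(1-e^{-z})r(S_u(t))\}\dd t.
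\end{equation}
With $z=\eta^{-1/2}$, the right side tends to $-A_j(u)$ as $\eta\to0$.

Define $u'\in U$ by $u'_{i_0}=0$ and $u'_i=u_i+h$ for $i\ne i_0$. If $d\eta L+1<k\le n^\circ$ and $i\notin S_{u'}(k/L)$, then $\sigma_i<k$, so $X_{ji}(k)\ge\eta L\ge\eta k/R$. We apply \eqref{unif} to these $k$, and its unrestricted form to smaller $k$. On $G'$, for large $L$,
\[
I_{jk}\le L^b\{w_{ju'}(k/L)+\zeta\}\quad\text{for all }k\le n^\circ,\qquad\zeta=2(d\eta)^b\max_Sc_{jS}.
\]
Under Rule II, it follows that $G'$ is empty for small $\eta$ unless $B_j(u')=0$. Under Rule I, $G'$ implies $\sum_{k\le RL}\{w_{ju'}(k/L)+\zeta\}E_{jk}\ge L$, an event independent of $Y$. For $0\le\mu<1/\sup w_{ju'}$ and small $\eta$, Chernoff's bound for this event is
\[
\exp\Big(-L\Big[\mu+\int_0^R\log\{1-\mu w_{ju'}(t)-\mu\zeta\}\dd t+o(1)\Big]\Big).
\]
As $\eta\to0$, the integral tends to a limit that is at least $\int_0^\infty\log(1-\mu w_{ju'})$.

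Combining these bounds with \eqref{com} and \eqref{count}, we have under both rules
\[
\limsup_{\eta\to0}\limsup_L L^{-1}\log\PP(G')\le-A_j(u)-B_j(u').
\]
The sets $S_u(t)$ and $S_{u'}(t)$ differ for $t$ in a set of measure at most $dh$. Since $\mathcal R_j$ is compact, $A_j(u')\le A_j(u)+O(h)$. The right side is thus at most $-J_j+O(h)$, and we let $h\to0$.
\end{proof}

Call an event \emph{negligible} if its probability is $O(e^{-HN^\rho})$ for every $H$. By \eqref{hoef}, outside a negligible event $\|X_k(n)/n-\alpha_k\|_\infty\le1/\log N$ for all $k$ and all $n\ge N/\log N$. An error then implies one of the events
\[
Z_1=\{N_1<N/\log N\},\qquad Z_j=\{N_j<N/\log N,\ \delta(\hat p_j)\le\delta_1+(\log N)^{-1/2}\},\quad j\ne1.
\]
On $Z_j$, some $k\ne j$ has $N_k\ge(1-1/\log N)N\pi_k/\Pi_j$. Fix a small $\eps>0$. By Lemma \ref{lem:clock}, outside a negligible event,
\begin{equation}\label{level}
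T_j(N_j+1)\ge T_k(N_k)\ge(1-\eps)(N/\Pi_j)^a.
\end{equation}
Define $L$ by $L^{a/\rho}=(1-2\eps)(N/\Pi_j)^a$, and let $R\ge1$. Except with probability $O(e^{-cRL})$, where $c$ does not depend on $R$, the frequencies $X_j(n)/n$ lie in a fixed small neighbourhood of $\alpha_j$ for all $n>RL$. For $j\ne1$ this forces $N_j\le RL$, so $G$ occurs.

For $j=1$ it gives $I_{1k}=O(k^\theta)$ for $k>RL$. Under Rule II, the terms with $RL<k<N/\log N$ are then $o(N^a)$. Under Rule I, their sum is bounded by a weighted sum of exponential variables with mean $o(N^a)$ and largest weight $W=O(N^\theta+L^\theta)$. By Chernoff's bound with parameter $1/(2W)$, this sum exceeds $\eps(N/\Pi_1)^a$ with probability at most $e^{-cN^a/W}$. This is negligible, since $N^a/W\ge c\min(N,L^{b+1-\theta})$ and $b>\theta$. Under either rule, \eqref{level} now gives $T_1(\lfloor RL\rfloor+1)\ge L^{a/\rho}$, so again $G$ occurs.

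Apply Lemma \ref{lem:one}, and let $R\to\infty$ and $\eps\to0$. We obtain $\PP(Z_j)\le\exp\{-(C_j+o(1))N^\rho\}$. Summing over $j$ and over the stages $N'\ge N$ gives
\begin{equation}\label{upper}
e_N\le\bar e_N\le\exp\{-(C+o(1))N^\rho\}.
\end{equation}

\subsubsection*{Lower bound}

Fix $j$, a non-zero $u\in U$ and $\eps>0$, and write $w=w_{ju}$. The set $S_u(t)$ takes non-empty values $S_1\supsetneq\dots\supsetneq S_g$ on successive intervals of lengths $\lambda_1,\dots,\lambda_g$. We first find outcome laws $p^l$, vanishing exactly on $S_l$, such that
\begin{equation}\label{cost}
\sum_l\lambda_l\KL(p^l\|\alpha_j)\le A_j(u)+\eps.
\end{equation}
For $j=1$, condition $\alpha_1$ on the complement of $S_l$. For $j\ne1$, we include in \eqref{cost} one more phase, with $\lambda_{g+1}>0$ and $p^{g+1}\in\mathbb S^d$. We also require that $q=\sum_l\lambda_lp^l/\sum_l\lambda_l$ satisfies $0<\delta(q)<\delta_1$.

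To see that this is possible, let $F(z)=|z|\KL(z/|z|\,\|\,\alpha_j)$, a convex function on $[0,\infty)^d$ with $F(0)=0$. Minimise $\sum_{l\le g+1}F(z^l)$ over non-negative vectors with $|z^l|=\lambda_l$ and $z^l=0$ on $S_l$ for $l\le g$. The constraint is that $\sum_lz^l$ lies in the convex cone generated by $Q$. Since $\delta_1>0$, taking $z^{g+1}$ to be a large multiple of $\gamma$ puts the sum in the interior of the cone. Slater's condition therefore holds, and the infimum equals its Lagrange dual \citep[Section 8.6]{Lu}:
\[
\sup\Big\{-\sum_{l\le g}\lambda_l\log\sum_{i\notin S_l}\alpha_{ji}e^{\xi_i}:\ \xi\cdot q\ge0\text{ for all }q\in Q,\ \sum_i\alpha_{ji}e^{\xi_i}\le1\Big\}.
\]
Increasing $\xi_i$ for some $i\in S_g$ preserves the objective and the first constraint. We may thus assume that $r_i=\alpha_{ji}e^{\xi_i}$ is a probability vector. The first constraint then says that $r\in\mathcal R_j$, so the value is $A_j(u)$. Mix a near-minimiser with a small multiple of a strictly feasible point that is positive in all permitted coordinates. If $q=\gamma$, perturb $z^{g+1}$ slightly. This gives the required $\lambda_lp^l=z^l$.

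Let $L$ be of order $N^\rho$ and $n=\lfloor L\sum_l\lambda_l\rfloor$. Define $\PP'$ by drawing the first $n$ outcomes of arm $j$ from $p^1,p^2,\dots$ in successive blocks of $\lambda_lL+O(1)$ outcomes. All other variables keep their laws. By the law of large numbers, (C1) and (C2), the following hold in $\PP'$-probability:
\begin{itemize}
\item $L^{-b}I_{j,\lfloor tL\rfloor}\to w(t)$ for $t$ inside any phase, and these ratios are uniformly bounded;
\item after $n$ observations, $\delta(\hat p_j)\to\infty$ if $j=1$, and $\delta(\hat p_j)\to\delta(q)$ if $j\ne1$;
\item $L^{-1}\log(\mathrm d\PP'/\mathrm d\PP)$ tends to the left side of \eqref{cost}.
\end{itemize}
We use the following standard fact. If $L^{-1}\log(\mathrm d\PP'/\mathrm d\PP)\to H$ in $\PP'$-probability, then events with $\PP'$-probability tending to one have $\PP$-probability at least $e^{-(H+o(1))L}$.

\medskip\noindent\textbf{Rule I.} We may assume $\int w\le1$. Otherwise we shrink $u$ until $\int w=1$, which lowers $A_j$ and gives $B_j=0$. The function $w$ is Lipschitz on each phase, so $\int w/(1-\mu w)$ diverges as $\mu\uparrow1/\sup w$. Hence some $\mu\ge0$ satisfies $\int w/(1-\mu w)=1$, and by concavity it attains $B_j(u)$.

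Define $L$ by $(1+\eps)L^{b+1}=(N/\Pi_j)^a$, and let $k_0=\lfloor\lambda_1L/2\rfloor$. Modify $\PP'$ so that $E_{jk}$ is exponential with mean $1/\{1-\mu w(k/L)\}$ for $k<n$, $k\ne k_0$. This adds
\[
\int\Big\{\frac{\mu w}{1-\mu w}+\log(1-\mu w)\Big\}=B_j(u)
\]
to the limit $H$. Put $W=I_{jk_0}$ and $T'=T_j(n)-WE_{jk_0}$. Then $W/L^b\to w(\lambda_1/2)>0$ and $T'/L^{b+1}\to1$ in $\PP'$-probability. For the second limit, the conditional mean given the outcomes converges by bounded convergence, and the conditional variance is $O(1/L)$.

Let $V$ be the time at which the other arms together receive their $(N-n)$th patient. By Lemma \ref{lem:clock}, $V/L^{b+1}\to1+\eps$. Also $I_{jn}E_{jn}>L^{-2}$ with $\PP'$-probability tending to one, because $I_{jn}\ge cL^\theta$ with such probability and $\theta>-1$. The estimate of any other arm $k$ tends to $\alpha_k$, uniformly over sample sizes $n'$ with $T_k(n'+1)\ge L^{b+1}/2$.

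None of these statements involves $E_{jk_0}$. They hold together, along with the limit of $\delta(\hat p_j)$, on an event independent of $E_{jk_0}$ with $\PP$-probability at least $\exp\{-(A_j(u)+B_j(u)+2\eps)L\}$. On this event, the conditional probability that $V-L^{-2}<T_j(n)<V$ is at least
\[
L^{-2}W^{-1}e^{-(V-T')/W}\ge\exp\{-2\eps L/w(\lambda_1/2)\}
\]
for large $L$. In that case $T_j(n)<V<T_j(n+1)$, so $N_j=n$ at stage $N$, and the estimates above give $\nu_N\ne1$. Let $\eps\to0$ and optimise over $u$ and $j$. We obtain $e_N\ge\exp\{-(C+o(1))N^\rho\}$. With \eqref{upper}, this proves (a), and (c) for Rule I.

\medskip\noindent\textbf{Rule II.} Take $S$ attaining \eqref{JII}. Let $u_i=\lambda_1=c_{jS}^{-1/b}$ for $i\in S$ and $u_i=0$ otherwise, so that $A_j(u)=J_j$. Define $L$ by $L^b=(1+\eps)(N/\Pi_j)^a$. The following statements hold with $\PP'$-probability tending to one.

We have $T_j(\lfloor\lambda_1L\rfloor+1)\ge(1+\eps/2)(N/\Pi_j)^a$. If $N_j>\lfloor\lambda_1L\rfloor$, Lemma \ref{lem:clock} would give $N_k>N\pi_k/\Pi_j$ for every $k\ne j$, which is impossible. Hence $N_j\le\lfloor\lambda_1L\rfloor$.

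If $j=1$, arm 1 has therefore shown no outcome in $S$. Another arm has at least $N/m$ observations and a bounded value of $\delta(\hat p_k)$. By \eqref{bal}, $N_1\to\infty$, so $\delta(\hat p_1)\to\infty$ and $\nu_N\ne1$. Letting $\eps\to0$ gives $e_N\ge\exp\{-(C_1+o(1))N^\rho\}$.

If $j\ne1$, then by Theorem \ref{th:cons} there is a stage $N'\ge N$ at which arm $j$ has exactly $n$ observations. By \eqref{bal}, the sample size of arm 1 at that stage tends to infinity. So $\delta(\hat p_1)\to\delta_1>\delta(q)$ and $\nu_{N'}\ne1$. Hence $\bar e_N\ge\exp\{-(C_j+o(1))N^\rho\}$.

With \eqref{upper}, this proves (c) and the bound on the upper limit in (b). The lower limit is at least $C$ by \eqref{upper}. It cannot exceed $C$, by (c) and $\bar e_N\le\sum_{N'\ge N}e_{N'}$.\qed

\subsection{Proof of Theorem \ref{th:lattice}}\label{a:lattice}

Suppose that arm $j$ is chosen when its criterion equals its running maximum $\Lambda$. Each other arm $k$ then has $n_k$ observations, where $n_k$ is the first index with $I_{kn_k}>\Lambda$, or with $I_{kn_k}\ge\Lambda$, according to the ordering used for ties. These sample sizes do not change while the criterion of arm $j$ stays below $\Lambda$.

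\medskip\noindent\textbf{(a)} Here $\rho>1/3$. By Theorem \ref{th:rate}(b), it suffices to prove $e_N\ge\exp\{-(C_j+o(1))N^\rho\}$ for $j\ne1$. Use the two-phase law $\PP'$ of the Rule II lower bound, now with $L=(N/\Pi_j)^\rho$. Put $\ell=\lceil\log^3N\rceil$.

While the counts in $S$ are zero and the others are of order $k$, the criterion after $k$ observations is $c_{jS}k^b(1+O(1/k))$. With $\PP'$-probability tending to one, the counts in $S$ are all at least $c\log N$ after $\log N$ outcomes of the second phase. From then until observation $n$, the criterion is $o(L^b)$. Thus $\Lambda=T_j(n)$ satisfies
\[
\Lambda^{1/\theta}=(N/\Pi_j)\{1+O(L^{-1}\log N)\}.
\]
Moreover, $\delta(\hat p_j)=\delta(q)+o(1)$ at all sample sizes in $[n-2\ell,n]$. Outcome sequences of arm $j$ with these properties have total $\PP$-probability at least $e^{-(J_j+2\eps)L}$. Fix one of them.

By \eqref{hoef}, with probability tending to one, $n_k=\pi_k\Lambda^{1/\theta}+O(\sqrt N\log N)$ for all $k\notin\{1,j\}$. Fix such outcomes too, and put $y=N-n-\sum_{k\notin\{1,j\}}n_k+\ell$. If $|n_1-y|\le\ell$, then $N_j\in[n-2\ell,n]$ at stage $N$. It remains to show that this happens, with $\delta(\hat p_1)=\delta_1+o(1)$, with probability $e^{-o(L)}$.

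Since $\rho>1/3$, we have $y=\pi_1\Lambda^{1/\theta}+o(\sqrt{NL})$. The gradient of $\delta$ along the simplex is non-zero at $\alpha_1\ne\gamma$. So there is a count vector $x$ with $|x|=y$ such that $p=x/y$ satisfies
\[
p=\alpha_1+o(\sqrt{L/N}),\qquad\delta(p)=\Lambda y^{-\theta}+O(1/N).
\]
Sample arm 1 from $p$. Then $x$ is a most likely value of $X_1(y)$, so it has probability at least $(y+1)^{-d}$. Apply \eqref{hoef} to the increments measured from $0$ and from $y$. With probability at least $(y+1)^{-d}/2$,
\[
\|X_1(k)-kp\|_\infty\le\min(k,|k-y|)^{1/2}\log N\quad\text{for all }k\le y+\ell.
\]
On this event $I_{1k}=o(\Lambda)$ for $k\le\ell$, while for larger $k$
\[
I_{1k}^{1/\theta}=(k/y)\Lambda^{1/\theta}+O(1+|k-y|^{1/2}\log N).
\]
Hence $|n_1-y|\le\ell$, and $\delta(\hat p_1)=\delta_1+o(1)$ at that sample size. The likelihood ratio of $\alpha_1$ to $p$ on this event is $\exp\{-y\KL(p\|\alpha_1)+o(1)\}=e^{-o(L)}$, as required.

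\medskip\noindent\textbf{(b)} Here $\rho<1/3$. Take $R$ large. By the proof of the upper bound and \eqref{hoef}, outside an event of probability $\exp\{-(C_1+o(1))N^\rho\}$, an error implies both of the following:
\begin{itemize}
\item for some $j\ne1$, $N_j\le RN^\rho$, $\delta(\hat p_j)\le\delta_1+o(1)$ and $\Lambda:=T_j(N_j+1)\ge cN^\theta$;
\item $\|X_k(n)-n\alpha_k\|_\infty\le R\sqrt{nN^\rho}$ for all $k$ and all $n\le N$.
\end{itemize}
The current criterion of arm $j$ is $O(N^{\rho\theta})=o(\Lambda)$. So arm $j$ has been chosen with criterion $\Lambda$, and $N_k=n_k$ for $k\ne j$. By the second property, each such $k$ has either $n_k=O(N^\rho)$ or $n_k=\pi_k\Lambda^{1/\theta}+O(N^{(1+\rho)/2})$. For some set $\mathcal K$ of arms, therefore,
\begin{equation}\label{window}
N=\Lambda^{1/\theta}\sum_{k\in\mathcal K}\pi_k+O(N^{(1+\rho)/2}).
\end{equation}
Let $N\in[N_0,2N_0]$. Then $\Lambda=I_j(x)\ge cN_0^{\rho b}$ for some $x$ with $|x|=O(N_0^\rho)$. Since $I_j(x)=O\{|x|^b/(1+\min_ix_i)\}$, one of the two counts is bounded. This leaves $O(N_0^\rho)$ possible values of $\Lambda$. So \eqref{window} can hold for only $O(N_0^{(1+3\rho)/2})=o(N_0)$ values of $N$. For all other $N$ we have $e_N\le\exp\{-(C_1+o(1))N^\rho\}$, and Theorem \ref{th:rate}(b) gives the reverse bound.\qed

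\subsection{Proof of Theorem \ref{th:opt}}\label{a:opt}

\noindent\textbf{(a)} We may assume $g_N\ge1$. Take $\omega(n)=\max\{1,\inf_{N\ge\max(n,1)}(N/g_N)^{a/2}\}$, which is non-decreasing and tends to infinity. Conditions (C0) and (C1) hold, so Theorem \ref{th:cons} gives \eqref{alloc}.

Some arm has at least $N/m$ patients. By Lemma \ref{lem:clock}, there is $c'>0$ such that $T_j(N_j+1)\ge c'N^a$ for all $j$, except with probability $e^{-cN}$. Let $n=\lfloor N\{c'/(3\omega(N))\}^{1/a}\rfloor$, so that $n/g_N\to\infty$. Since $\theta\ge0$, we have $T_j(n)\le2\omega(N)n^a<c'N^a$ for large $N$. Under Rule II this is certain. Under Rule I it holds if $\sum_{k<n}E_{jk}\le2n$, which fails with probability at most $e^{-cn}$. Outside these events all $N_j\ge n$. Summing \eqref{hoef} over sample sizes of at least $n$ gives $e_N=O(e^{-cn})$, which proves the claim.

\medskip\noindent\textbf{(b)} Replace $\alpha_1$ by $\alpha'\in\mathbb S^d$ so close to the boundary that arm 1 is not a TA. Denote the new law by $\PP'$. The chain rule and the data processing inequality \citep[as in][Lemma 1]{KCG} give
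\[
\PP'(\nu_N\ne1)\log(1/e_N)\le\mathbb E'[N_1]\,\KL(\alpha'\|\alpha_1)+\log2.
\]
By consistency, $\PP'(\nu_N\ne1)\to1$. As $\alpha'$ approaches the boundary, $\KL(\alpha'\|\alpha_1)$ stays bounded, while the limit of $\mathbb E'[N_1]/N$ given by \eqref{alloc} tends to zero.\qed

\end{document}
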